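\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\smallskip}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Em}{\mathbb{E}_\mu}

\begin{document}

\title{Proactive Resource Allocation with Imperfect Forecasts: The Outage Exponent of Poisson Traffic to Within a Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
El Gamal, Tadrous and Eryilmaz showed that a network of capacity $C$ which learns its Poisson requests $T$ slots ahead, without error, has diversity gain $(1+T)(1-\gamma)$ at load $C^\gamma$. We remove the assumption of error-free prediction. Potential requests remain Poisson, with known deadlines and mutually independent forecasts, but each forecast may follow any known law and may be refined in every slot. For fixed $T$ and polynomial or linear load below capacity, the smallest outage probability over all causal policies is $\exp(-CE+O(C))$, uniformly in the predictor. The exponent $E$ is given by a backward recursion and a minimization over $T+1$ numbers. Under polynomial load this determines the optimal {\bf prediction diversity gain} exactly. We then show that a scheduler which sees only the probability of each request retains, in the worst case, a fraction of the optimal gain that is asymptotic to $\sqrt{2/T}$. Finally, for a fixed number of user classes with polynomial loads, one policy gives every class the diversity gain it would have with the network to itself.
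\end{abstract}

\section{From Perfect Prediction to Evolving Forecasts}
\label{sec:intro}

A network that anticipates a request can serve it early and so relieve a later peak. El Gamal, Tadrous and Eryilmaz \cite{ETE} measured this benefit by the decay of the outage probability with the capacity $C$. Their main theorem states that, for Poisson traffic of rate $C^\gamma$, exact knowledge of the requests $T$ slots in advance raises the diversity gain from $1-\gamma$ to $(1+T)(1-\gamma)$. This paper determines what replaces that formula when the knowledge is not exact. Three observations motivate the question.

\begin{itemize}
\item The existing diversity results concern predictions that are issued once. The paper \cite{ETE} and its journal version \cite{TEE} treat random look-ahead times. They also model errors by two Poisson streams, one of announced requests (true or false) and one of missed requests, served earliest deadline first. In addition, \cite{TEE} bounds the gain when the load is proportional to $C$. Chen and Huang \cite{CH} optimize the scheduler under false alarms and misses, but for an average criterion, timely throughput.

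\item Forecasts usually {\bf improve as the deadline approaches}. This is a standard premise in inventory theory \cite{HJ}, and the resulting tension between acting early and waiting arises in other allocation problems \cite{SPA}. A scheduler must then weigh a certain request that is due now against a doubtful one that is due later. The deadlines alone do not settle this choice.

\item Users with different predictors share the same spectrum. The good citizen policies of \cite{ETE,TEE,ATEN} help a secondary user while protecting a primary one. It is natural to ask whether any diversity has to be traded between the users.
\end{itemize}

Our objective is a single formula that covers every predictor acting independently on Poisson candidate requests. Theorem~\ref{th:main} gives such a formula, with a converse for all causal policies and a policy that meets it. For perfect prediction it reduces to the theorem of \cite{ETE}. For large $C$, its error per unit of capacity depends on $T$ alone, in the spirit of constant-gap capacity results \cite{ETW}. To our knowledge, the optimal diversity gain with evolving forecasts has not been determined before.

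Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} proves the main theorem, evaluates it for several predictors, and finds the loss from scheduling by request probabilities alone. Section~\ref{sec:qos} treats several classes of users, and Section~\ref{sec:conc} concludes.

\section{System Model}
\label{sec:model}

Time is divided into slots $1,2,\dots$. The capacity $C\ge1$ and the horizon $T\ge1$ are integers. Logarithms are natural, $x^+=\max\{x,0\}$ and $\log^+x=(\log x)^+$.

A {\bf predictor} consists of a finite measure space $(\Omega,\F_0,\mu)$, $\sigma$-fields
$$\F_T\subseteq\F_{T-1}\subseteq\dots\subseteq\F_0,$$
and a set $R\in\F_0$. We write $\lambda=\mu(R)$ and assume $0<\lambda<C$. Conditional expectation under $\mu/\mu(\Omega)$ is denoted by $\Em$.

For each $n>T$, a Poisson number of \emph{candidates} with deadline $n$ appears in slot $n-T$. This number has mean $\mu(\Omega)$, and the candidates carry independent marks with law $\mu/\mu(\Omega)$. Different deadlines are independent. A candidate is a \emph{request} if its mark lies in $R$, so the number of requests per slot is Poisson with mean $\lambda$. In slot $n-t$ the candidate has \emph{lead} $t$, and the network observes the $\F_t$-measurable information about its mark. One may think of a candidate as a user--file pair, and of $\F_t$ as the evidence collected up to $t$ slots before the deadline. At lead $0$ the network knows whether the candidate is a request.

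A \emph{causal policy} knows the predictor. In each slot it serves at most $C$ of the candidates present, using its observations so far and, possibly, independent randomness. Serving a candidate takes one unit of capacity whether or not it turns out to be a request. An \emph{outage} occurs in slot $n$ if a request with deadline $n$ is unserved at the end of that slot. Other candidates expire without penalty.

The outage probability of a policy is $\limsup_n\Pr(\text{outage in slot }n)$, and $P^*$ is its infimum over causal policies. The bounds in the proof of Theorem~\ref{th:main} hold for each $n>T$, so the choice of $\limsup$ is immaterial. The predictor may vary with $C$ in any way. Under \emph{polynomial scaling}, $T$ is fixed and $\lambda=C^{\gamma+o(1)}$ with $0\le\gamma<1$. Following \cite{ETE}, the diversity gain is then
$$d=\lim_{C\to\infty}\frac{-\log P^*}{C\log C}.$$
The setting of the main theorem of \cite{ETE} is $\Omega=R$.

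\section{Prediction Diversity of a General Predictor}
\label{sec:main}

A \emph{cover} is a sequence of sets $A_t\in\F_t$, $0\le t\le T$, whose union contains $R$. For positive prices $\theta=(\theta_0,\dots,\theta_T)$, let
\begin{equation}
\Phi(\theta)=\inf_{\text{covers}}\ \sum_{t=0}^T\theta_t\,\mu(A_t).
\end{equation}
This is the least mean cost per slot of serving every request if capacity is unlimited and service at lead $t$ costs $\theta_t$. The {\bf exponent} of the predictor is
\begin{equation}
\label{eq:E}
E=\min\Big\{\sum_{t=0}^T\log\theta_t:\ \theta_0,\dots,\theta_T\ge1,\ \Phi(\theta)\ge C\Big\}.
\end{equation}
The function $\Phi$ is continuous, nondecreasing and homogeneous of degree one. Also $\Phi(1,\dots,1)=\lambda$ and $\Phi(\theta)\le\theta_0\lambda$. Hence the minimum exists, and
\begin{equation}
\label{eq:range}
\log(C/\lambda)\le E\le(T+1)\log(C/\lambda).
\end{equation}

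\begin{theorem}
\label{th:main}
Let $\Delta_T=(T+1)(\log(T+1)+8)$. For all $C,T\ge1$ and every predictor with $0<\lambda<C$,
\begin{equation}
\label{eq:main}
\big|\log P^*+CE\big|\le C\Delta_T+(T+2)^2(E+1)^T.
\end{equation}
In particular, under polynomial scaling,
\begin{equation}
\label{eq:d}
d=\lim_{C\to\infty}\frac{E}{\log C}
\end{equation}
whenever either limit exists.
\end{theorem}

By \eqref{eq:range}, the last term in \eqref{eq:main} is $O((\log C)^T)$ under polynomial scaling, so \eqref{eq:d} follows from \eqref{eq:main}. That term is bounded when $T$ and $\lambda/C$ are fixed.

If $\Omega=R$, then $\Phi(\theta)=\lambda\min_t\theta_t$. Thus $E=(T+1)\log(C/\lambda)$ and $d=(1+T)(1-\gamma)$, as in \cite{ETE}. In this special case the bounding events of \cite{ETE,TEE} already give an $O(C)$ error. The contribution of Theorem~\ref{th:main} is to identify the exponent, and to retain that accuracy, for all predictors.

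We first show how to compute $\Phi$. The next lemma is the classical recursion of optimal stopping \cite{Snell}, together with max-flow min-cut duality \cite{FF} on the tree of observations.

\begin{lemma}
\label{lem:flow}
Put $U_0=\theta_0 1_R$ and, for $1\le t\le T$,
\begin{equation}
\label{eq:rec}
V_t=\Em[U_{t-1}\mid\F_t],\qquad U_t=\min\{\theta_t,V_t\}.
\end{equation}
Then $\Phi(\theta)=\int U_T\,d\mu$. Moreover, there is a function $f\ge0$, vanishing outside $R$, with $\int f\,d\mu=\Phi(\theta)$ and $\Em[f\mid\F_t]\le\theta_t$ for all $t$. Every minimizer in \eqref{eq:E} satisfies $\theta_0\ge\theta_1\ge\dots\ge\theta_T$.
\end{lemma}

\begin{pf}
Let $f=U_0\prod_{s=1}^T(U_s/V_s)$, with $0/0=0$. By induction on $t$,
$$\Em[f\mid\F_t]=U_t\prod_{s>t}(U_s/V_s)\le\theta_t .$$
So $\int f\,d\mu=\int U_T\,d\mu$, and every cover satisfies
$$\int f\,d\mu\le\sum_t\int_{A_t}f\,d\mu\le\sum_t\theta_t\mu(A_t).$$
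To attain equality, let $A_t$, for $t\ge1$, be the set on which $t$ is the largest index with $V_t\ge\theta_t$. Put $W_t=\Omega\setminus\bigcup_{s>t}A_s$ and $A_0=R\cap W_0$. These sets $A_t$ form a cover. Since $W_{t-1}\in\F_t$,
$$\int_{W_t}U_t\,d\mu=\theta_t\mu(A_t)+\int_{W_{t-1}}U_{t-1}\,d\mu\qquad(t\ge1).$$
Summing gives $\int U_T\,d\mu=\sum_{t=0}^T\theta_t\mu(A_t)$.

Finally, $U_t\le\min_{s\le t}\theta_s$. Replacing each $\theta_t$ by this minimum therefore leaves all $U_t$, and hence $\Phi$, unchanged. This proves the last assertion.
\end{pf}

\subsection{A Converse for All Causal Policies}

The idea is to find, inside any predictor, nested hidden populations of mean sizes $C/\theta_T,\dots,C/\theta_0$. They are built so that the observations give no information about which members of one population belong to the next.

\begin{lemma}
\label{lem:conv}
Let $N=(T+1)C+1$. For every causal policy and every $n>T$,
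$$\Pr(\text{\rm outage in slot }n)\ge e^{-C}\,\frac{C^N}{N!}\,e^{-(C+1)E}.$$
\end{lemma}

\begin{pf}
Take a minimizer $\theta$ in \eqref{eq:E}. Scale down the function of Lemma~\ref{lem:flow}, if necessary, so that $\int f\,d\mu=C$. Write $f_t=\Em[f\mid\F_t]\le\theta_t$. For $t\ge1$ we have $f_t/\theta_{t-1}\le f_t/\theta_t\le1$, so there is an $\F_t$-measurable $q_t\in[0,1]$ with
$$\frac{f_t}{\theta_{t-1}}+\Big(1-\frac{f_t}{\theta_{t-1}}\Big)q_t=\frac{f_t}{\theta_t}.$$
Attach to each candidate independent uniform variables $\xi_0,\dots,\xi_T$ on $[0,1]$, unseen by the policy. Define
$$B_0=\{\xi_0<f_0/\theta_0\},\qquad B_t=B_{t-1}\cup\{\xi_t<q_t\}.$$
Every candidate in $B_0$ is a request. Induction and the tower property give
\begin{equation}
\label{eq:B}
\Pr(B_{t-1}\mid\F_t)=\frac{f_t}{\theta_{t-1}},\qquad
\Pr(B_t\mid\F_t)=\frac{f_t}{\theta_t}.
\end{equation}
Let $\F_t'=\sigma(\F_t,B_t,\dots,B_T)$. Because $B_t\subseteq\dots\subseteq B_T$, the $\sigma$-fields $\F_t'$ and $\F_t$ have the same trace on $B_t$. Hence \eqref{eq:B} yields
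\begin{equation}
\label{eq:thin}
\Pr(B_{t-1}\mid\F_t')=\frac{\theta_t}{\theta_{t-1}}\,1_{B_t}.
\end{equation}

Let $\mathcal G_t$ be generated by the number of candidates with deadline $n$, their $\F_t'$-information, all candidates with other deadlines, and the randomness of the policy. These $\sigma$-fields grow as $t$ decreases. All decisions up to the end of slot $n-t$ are $\mathcal G_t$-measurable. Given $\mathcal G_t$, the candidates with deadline $n$ are independent.

Let $X_t$ count the candidates with deadline $n$ that lie in $B_t$ and are unserved at the start of slot $n-t$. By \eqref{eq:B}, $X_T$ is Poisson with mean $C/\theta_T$. Suppose $t\ge1$ and $X_t\ge(t+1)C+1$. Then at least $tC+1$ of these candidates remain unserved after slot $n-t$. On this event, \eqref{eq:thin} gives
$$\Pr(X_{t-1}\ge tC+1\mid\mathcal G_t)\ge(\theta_t/\theta_{t-1})^{tC+1}.$$
The event $X_0\ge C+1$ forces an outage. Its probability is at least
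\begin{multline*}
e^{-C/\theta_T}\frac{(C/\theta_T)^N}{N!}\prod_{t=1}^T\Big(\frac{\theta_t}{\theta_{t-1}}\Big)^{tC+1}\\
=e^{-C/\theta_T}\,\frac{C^N}{N!}\,\frac{1}{\theta_0}\prod_{t=0}^T\theta_t^{-C}.
\end{multline*}
Now use $\theta_T\ge1$, $\theta_0\le e^E$ and $\prod_t\theta_t=e^E$.
\end{pf}

\subsection{A Policy That Meets the Converse}

Let $L=\lceil E\rceil-1\ge0$ and $\ell=\lceil\log(T+1)\rceil$. Consider a vector $k=(k_0,\dots,k_T)$ of nonnegative integers with sum $L$. Since $L<E$, we can fix a cover $(A_t(k))_t$ such that
\begin{equation}
\label{eq:cover}
\sum_{t=0}^Te^{k_t}\mu(A_t(k))<C .
\end{equation}
The \emph{lists} are the pairs $(t,A_t(k))$, over all such $k$ and all $t$, together with $(0,R)$. There are at most $(E+1)^T$ vectors $k$, so the number of lists is
\begin{equation}
\label{eq:K}
K\le(T+2)(E+1)^T .
\end{equation}

During slot $s$, the \emph{members} of the list $(t,A)$ are the unserved candidates with deadline $s+t$ and mark in $A$. The network can identify them because $A\in\F_t$. If $t\ge1$ and the list currently has $m$ members, its \emph{density} is
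$$\min\{m,C\}/\mu(A).$$
Lists with $\mu(A)=0$ almost surely never have members, and we give them density zero. Densities are used only for lists with $t\ge1$.

A \emph{greedy step} picks a list of largest density and serves all its members, or as many as the remaining capacity allows. This selection rule is borrowed from greedy weighted set cover \cite{Chv}. A request is \emph{urgent} in slot $s$ if its deadline is $s$ and it is unserved at the start of that slot.

Let $h_s$ be the least nonnegative integer such that all densities are at most $e^{h_s}$ at the end of slot $s$. Set $h_s=0$ for $s\le0$, and put
\begin{equation}
\label{eq:g}
g_s=L-T\ell-\sum_{t=1}^Th_{s-t}.
\end{equation}

\smallskip
\noindent{\bf Densest List First (DLF):} In slot $s$, carry out the following phases in order, stopping as soon as $C$ candidates have been served.
\begin{enumerate}
\item Take greedy steps while some density exceeds $e^{g_s}$.
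\item Serve the urgent requests.
\item Take greedy steps while some density is positive.
\end{enumerate}
\smallskip

DLF thus favors lists that are unusually full compared with their mean size. We will show that an outage requires an unlikely collection of candidates to have been served in the last $T+1$ slots. The first step is to confine most urgent requests to a set of small measure.

\begin{lemma}
\label{lem:urgent}
Under DLF, for every slot $s>T$ and integer $j\ge0$ there is a list $(0,D_j)$ with $\mu(D_j)\le Ce^{Tj-g_s}$ that contains all but at most $Ce^{-j}/(T+1)$ of the urgent requests.
\end{lemma}

\begin{pf}
Set $k_0=g_s-Tj$ and $k_t=h_{s-t}+\ell+j$ for $t\ge1$. By \eqref{eq:g}, these integers sum to $L$. If $k_0<0$, take $D_j=R$. It contains every urgent request and has measure $\lambda<Ce^{-k_0}$.

Otherwise take $D_j=A_0(k)$, whose measure is less than $Ce^{-k_0}$ by \eqref{eq:cover}. An urgent request outside $D_j$ has its mark in $A_t(k)$ for some $t\ge1$. It was therefore one of the $m_t$ members of $(t,A_t(k))$ at the end of slot $s-t$. By the definition of $h_{s-t}$,
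$$\min\{m_t,C\}\le e^{-\ell-j}\,e^{k_t}\mu(A_t(k)).$$
The right side is less than $C$, so it bounds $m_t$ itself. Summing over $t\ge1$ and using \eqref{eq:cover} gives $\sum_t m_t\le Ce^{-\ell-j}\le Ce^{-j}/(T+1)$.
\end{pf}

A \emph{record} is a vector $y=(y_{t,A})$ of nonnegative integers, indexed by the lists, with sum at most $C$. Its \emph{weight} is
$$w(y)=\prod_{(t,A)}\frac{\mu(A)^{y_{t,A}}}{y_{t,A}!}.$$
Slot $s$ \emph{realizes} $y$ if the candidates served in that slot include disjoint groups, one per list, such that the group for $(t,A)$ consists of $y_{t,A}$ candidates with deadline $s+t$ and marks in $A$. Put $c=e/(e-1)$ and $\kappa=2+2c$.

\begin{lemma}
\label{lem:record}
Suppose DLF serves $C$ candidates in slot $s$. Let $u$ be a real number such that every greedy step in the slot picks a list of density at least $e^u$, and such that $u\le g_s$ if any urgent request is served. Then the slot realizes a record of weight at most $e^{-C(u-\kappa)}$.
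\end{lemma}

\begin{pf}
Each greedy step supplies one group. No list is picked twice, since a step either empties the list or exhausts the capacity. Suppose a step serves $y$ of the $m$ members of $(t,A)$, and let $m'=\min\{m,C\}$. Then $\mu(A)\le m'e^{-u}$, so
\begin{equation}
\label{eq:w1}
\mu(A)^y/y!\le e^{-uy}(m')^y/y!\le e^{-uy+m'} .
\end{equation}
Every step except possibly the last has $m'=y$. The values $m'$ therefore sum to at most $2C$.

Assign each urgent request that is served to the least $j$ for which $D_j$ contains its mark. Such a $j$ exists by Lemma~\ref{lem:urgent}, since the number of exceptions is eventually below one. Let $y_j$ be the number assigned to $j$. The lists with $y_j>0$ are distinct, and
\begin{equation}
\label{eq:w2}
\sum_{j\ge0}jy_j=\sum_{j\ge0}\sum_{i>j}y_i\le\frac{cC}{T+1}.
\end{equation}
If $y_j>0$, then $u\le g_s$, and
\begin{align}
\frac{\mu(D_j)^{y_j}}{y_j!}
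&\le e^{(-u+(T+1)j)y_j}\,\frac{(Ce^{-j})^{y_j}}{y_j!}\notag\\
&\le\exp\big(-uy_j+(T+1)jy_j+Ce^{-j}\big).
\label{eq:w3}
\end{align}
The groups contain $C$ candidates in total. Multiplying \eqref{eq:w1} and \eqref{eq:w3} over all groups and using \eqref{eq:w2} bounds the weight by $\exp(-uC+2C+cC+cC)$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:main}]
For the lower bound on $P^*$, note that $N!\le(T+2)C\,((T+1)C)^{(T+1)C}$. Lemma~\ref{lem:conv} then gives
\begin{multline*}
\log P^*+CE\ge-C(T+1)\log(T+1)\\-C-\log(T+2)-E,
\end{multline*}
which implies one half of \eqref{eq:main}.

For the other half we analyze DLF, using two facts.

\emph{(a) Every slot $s$ realizes a record of weight at most $e^{-C(h_s-1-\kappa)}$.} If $h_s=0$, the zero record will do. Otherwise some density exceeds $e^{h_s-1}$ at the end of the slot, so the capacity was exhausted. Densities do not increase within a slot, so every greedy step picked a list of density above $e^{h_s-1}$. If an urgent request was served, then phase 1 ended with all densities at most $e^{g_s}$, and so $g_s>h_s-1$. Lemma~\ref{lem:record} applies with $u=h_s-1$.

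\emph{(b) An outage slot $n$ realizes a record of weight at most $e^{-C(g_n-\kappa)}$.} Here the capacity was exhausted before phase 3, so Lemma~\ref{lem:record} applies with $u=g_n$.

Suppose there is an outage in slot $n$. Apply (a) to slots $n-T,\dots,n-1$ and (b) to slot $n$. By \eqref{eq:g}, the random terms $h_{n-t}$ cancel. These $T+1$ slots thus realize records whose weights have product at most the deterministic number
$$w_*=\exp\big(-C[L-T\ell-T-(T+1)\kappa]\big).$$
Since $L\ge E-1$ and $\ell\le\log(T+1)+1$,
$$\log w_*\le-CE+C(T+1)(\log(T+1)+2+\kappa).$$

Now fix a sequence of $T+1$ records. If these slots realize it, then all its groups are disjoint, because no candidate is served twice. Consider the number of ways to choose, among all candidates, disjoint groups with the prescribed sizes, deadlines and mark sets. This number does not depend on the policy. Its expectation is the product of the weights, since the $y$th factorial moment of a Poisson variable of mean $\mu(\Omega)$ is $\mu(\Omega)^y$ and the marks are independent. By Markov's inequality, that product bounds the probability that the sequence is realized.

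There are $\binom{C+K}{K}\le2^{C+K}$ records. A union bound over the sequences whose product of weights is at most $w_*$ gives
$$\Pr(\text{outage in slot }n)\le2^{(T+1)(C+K)}\,w_* .$$
Together with \eqref{eq:K} and $2+\kappa+\log2<8$, this completes the proof of \eqref{eq:main}.
\end{pf}

The leading term of $\Delta_T$ cannot be reduced in \eqref{eq:main}. To see this, take $\Omega=R$ and $\lambda=C^\gamma$, and serve earliest deadline first. We use the usual busy period argument; compare \cite{BD}. Given an outage in slot $n$, go back to the last slot that served fewer than $C$ requests with deadline at most $n$ (slot $0$ if there is none). This slot is $n-T-m$ for some $m\ge1$, and more than $(m+T)C$ requests appeared in the next $m$ slots. Hence
$$P^*\le\sum_{m\ge1}\Big(\frac{em\lambda}{(m+T)C}\Big)^{(m+T)C}.$$
For large $C$, the terms with $m\ge2$ sum to at most $2(e\lambda/C)^{(T+2)C}$, which is less than the first term. Therefore
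$$-\log P^*-CE\ge C(T+1)(\log(T+1)-1)-\log2 .$$

\subsection{Random Look-Ahead, Errors and Noisy Scores}

When the forecasts take finitely many values, the gain can be read off from their possible histories.

\begin{corollary}
\label{cor:finite}
Suppose $\F_0$ is generated by finitely many atoms of positive measure, $M$ of which lie in $R$. For such an atom $\omega\subseteq R$, let $[\omega]_t$ be the atom of $\F_t$ containing it, and put
$$\bar E=\min_{\omega\subseteq R}\ \sum_{t=0}^T\log^+\frac{C}{\mu([\omega]_t)}.$$
Then $\bar E-(T+1)\log M\le E\le\bar E$. Under polynomial scaling, if the partitions are fixed and $\mu([\omega]_t)=C^{\gamma_t(\omega)+o(1)}$, then
\begin{equation}
\label{eq:finite}
d=\min_{\omega\subseteq R}\ \sum_{t=0}^T\big(1-\gamma_t(\omega)\big)^+ .
\end{equation}
\end{corollary}

\begin{pf}
Fix $\omega$ and let $\theta_t=\max\{1,C/\mu([\omega]_t)\}$. Every cover has $[\omega]_t\subseteq A_t$ for some $t$, so $\Phi(\theta)\ge C$. Thus $E\le\bar E$.

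Conversely, let $\theta$ attain \eqref{eq:E}. Some $\omega\subseteq R$ satisfies $\theta_t\mu([\omega]_t)\ge C/M$ for all $t$. Otherwise, covering each of the $M$ atoms at cost below $C/M$ would give $\Phi(\theta)<C$. For this $\omega$ we have $\log\theta_t\ge\log^+(C/\mu([\omega]_t))-\log M$, and we sum over $t$. Equation \eqref{eq:finite} now follows from \eqref{eq:d}.
\end{pf}

In \cite{ETE}, a request cannot be served before it is announced. To represent this, put all candidates still unannounced at lead $t$ into one atom of $\F_t$, padded with non-requests so that its measure is at least $C$. All lists have measure below $C$, so DLF neither inspects nor serves this atom. The converse covers all policies. Theorem~\ref{th:main} therefore holds under the restriction as well. We give four examples, all under polynomial scaling.

\emph{1) Shrinking shortlists.} Suppose the predictor keeps nested shortlists that contain all requests, of mean size $C^{\gamma_t}$ at lead $t$, with $\gamma=\gamma_0\le\dots\le\gamma_T$. Then
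$$d=\sum_{t=0}^T(1-\gamma_t)^+ .$$
The product $(1+T)(1-\gamma)$ is the case in which all terms are equal.

\emph{2) Random look-ahead.} If requests announced exactly $k$ slots ahead have rate $C^{\gamma_k+o(1)}$, then $d=\min_k(1+k)(1-\gamma_k)$, over the values of $k$ that occur. This recovers the formulas of \cite{ETE} for random look-ahead.

\emph{3) False alarms and misses.} Suppose announcements are made at lead $T$ at rate $C^{\gamma'}$, and requests are missed at rate $C^{\gamma''}$, where $\gamma''<\gamma\le\gamma'$. Nothing more is learned before lead $0$. Then
$$d=\min\{1-\gamma+T(1-\gamma')^+,\ 1-\gamma''\}.$$
In \cite{ETE} the first entry is $(1+T)(1-\gamma')$, because a false alarm is handled there as an ordinary request. Once false alarms may be discarded at their deadlines, the optimal gain is never below the non-predictive value $1-\gamma$.

\emph{4) Gaussian scores.} Let requests have rate $C^\gamma$ and other candidates rate $C^{1+b}$, with $b>0$. At lead $T$ each candidate receives a normal score of variance one. Its mean is $\sqrt{2r\log C}$ for a request and zero otherwise. Nothing more is learned before lead $0$. Then
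\begin{equation}
\label{eq:gauss}
d=1-\gamma+\min\{T(1-\gamma),\,G\},
\end{equation}
where
$$G=\begin{cases}
0,& r\le b,\\
(\sqrt r-\sqrt b)^2,& b\le r\le(T+1)^2b,\\
Tr/(T+1)-Tb,& r\ge(T+1)^2b.
\end{cases}$$

To prove \eqref{eq:gauss}, note that $\Phi$ depends on $\theta_1,\dots,\theta_T$ only through their minimum. We may thus take them all equal to $C^x$, and put $\theta_0=C^{x_0}$. Write the score as $z\sqrt{2\log C}$ and let $a(z)=1-\gamma+(z-\sqrt r)^2$. Up to the factor $\sqrt{(\log C)/\pi}$, requests have intensity $C^{1-a(z)}$ in $z$ and other candidates have intensity $C^{1+b-z^2}$. Lemma~\ref{lem:flow} and Laplace's method give $\Phi=C^{1+\psi+o(1)}$, uniformly for bounded $x_0$ and $x$, where
$$\psi=\max_z\min\big\{x_0-a(z),\ x-\min\{a(z),z^2-b\}\big\}.$$
Adding $\varepsilon$ to both $x_0$ and $x$ adds $\varepsilon$ to $\psi$. Hence $E/\log C$ tends to the minimum of $x_0+Tx$ over $x_0,x\ge0$ with $\psi\ge0$, which is
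$$\min_z\big[a(z)+T\min\{a(z),(z^2-b)^+\}\big].$$
This equals \eqref{eq:gauss} with $G=\min_z[(z-\sqrt r)^2+T(z^2-b)^+]$. In the three cases above, the minimizer is $\sqrt r$, $\sqrt b$ and $\sqrt r/(T+1)$, respectively.

\subsection{The Cost of Reporting Only Probabilities}

A natural design has the predictor report only the probability $p_t=\Em[1_R\mid\F_t]$ that each candidate is a request. Call a policy \emph{probability-based} if it is causal for the $\sigma$-fields $\hat\F_t=\sigma(p_T,\dots,p_t)$. An example is serving the most probable candidates first, with ties broken by deadline and then at random.

Let $\hat\Phi$ and $\hat E$ refer to the predictor with $\sigma$-fields $\hat\F_t$. By Theorem~\ref{th:main}, $\hat E$ determines the best diversity gain $\hat d$ of probability-based policies. The probabilities do not say \emph{when} the remaining uncertainty will be resolved, and the next result measures the cost of this omission.

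\begin{theorem}
\label{th:prob}
Every predictor satisfies
$$\hat E\ge\Big(\sqrt{\tfrac{2}{T+1}}-\tfrac{1}{2(T+1)}\Big)E .$$
For every $T\ge1$ and $0\le\gamma<1$, there are predictors with $\lambda=C^{\gamma+o(1)}$ for which
$$\hat d\le\Big(\sqrt{\tfrac{2}{T+1}}+\tfrac{1}{T+1}\Big)d .$$
Thus the worst-case ratio $\hat d/d$ is asymptotic to $\sqrt{2/T}$ as $T\to\infty$.
\end{theorem}

\begin{pf}
Let $\theta$ attain $\hat E$, and put $x_t=\log\theta_t$. For $1\le k\le T$, let $\theta^{(k)}$ equal $\theta_0$ at leads below $k$ and $\theta_k$ at the other leads. By Lemma~\ref{lem:flow}, $\theta^{(k)}\ge\theta$ coordinatewise. Since $\Em[1_R\mid\hat\F_t]=p_t$, the recursion \eqref{eq:rec} gives
$$\Phi(\theta^{(k)})=\int\min\{\theta_k,\theta_0p_k\}\,d\mu=\hat\Phi(\theta^{(k)})\ge C .$$
Hence $E\le kx_0+(T+1)x_k$. Also $x_0\ge\log(C/\lambda)>0$, so \eqref{eq:range} gives $E\le kx_0$ for $k>T$. Therefore
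\begin{align*}
\hat E&\ge x_0+\frac1{T+1}\sum_{k\ge1}(E-kx_0)^+\\
&\ge x_0+\frac1{T+1}\Big(\frac{E^2}{2x_0}-\frac E2\Big).
\end{align*}
The second step holds because the trapezoid rule overestimates the integral of the convex function $v\mapsto(E-vx_0)^+$ over $[0,\infty)$. The arithmetic--geometric mean inequality now gives the first claim.

For the second claim, let $m=\lceil\sqrt{2(T+1)}\,\rceil\le T+1$, $a=1-\gamma$ and $b_k=a(m-k)/(T+1)$. Take groups $k=1,\dots,m$ of candidates, where group $k$ has measure $C^{1-b_k}$. In every group a fraction $C^{-a}$ are requests, so $\lambda=C^{\gamma+o(1)}$. The group of a candidate is known at lead $T$. In group $k$, whether the candidate is a request is revealed at lead $k-1$. By \eqref{eq:finite},
$$d=\min_k\,[(T+1)b_k+ka]=ma .$$

Now consider a request in group $1$. At lead $t\ge1$, all candidates in groups $k\le t$ share its probability history, which is constantly $C^{-a}$. Its atom in $\hat\F_t$ therefore has measure $C^{1-b_{\min\{t,m\}}+o(1)}$. Its atom in $\hat\F_0$ has measure $C^{1-b_1-a}$. Since $b_m=0$, \eqref{eq:finite} gives
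$$\hat d\le a+b_1+\sum_{k=1}^{m-1}b_k=a+\frac{a(m-1)(m+2)}{2(T+1)} .$$
It follows that
$$\frac{\hat d}{d}\le\frac1m+\frac{m+1}{2(T+1)}\le\sqrt{\frac2{T+1}}+\frac1{T+1},$$
as claimed.
\end{pf}

\section{Different QoS Users: Sharing Without Loss of Diversity}
\label{sec:qos}

Now let the requests fall into disjoint classes $R_1,\dots,R_J\in\F_0$, with $0<\mu(R_i)<C$. The classes may differ in load, look-ahead and forecast quality. Let $E_i$ be the exponent \eqref{eq:E} computed with $R_i$ in place of $R$. Let $P_i$ be the outage probability of class $i$, in which only its own expired requests count.

Lemma~\ref{lem:conv} limits what class $i$ can achieve even if the network ignores all other classes. The next result shows that these $J$ limits can be met together.

\begin{theorem}
\label{th:multi}
There is a causal policy such that, for every $i$,
\begin{multline*}
|\log P_i+CE_i|\le C(T+1)\big(\log(T+1)+4J+4\big)\\
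+(T+2)^2\sum_{j=1}^J(E_j+1)^T .
\end{multline*}
Hence, for fixed $T$ and $J$ and polynomial scaling of every class, each class attains its optimal stand-alone diversity gain $\lim E_i/\log C$ whenever that limit exists.
\end{theorem}

\begin{pf}
The lower bound on $P_i$ follows from Lemma~\ref{lem:conv}, as in Theorem~\ref{th:main}.

For the upper bound, number the classes so that $E_1\ge\dots\ge E_J$. Build the lists of each class as before, and regard lists of different classes as distinct. Their total number is $K\le(T+2)\sum_j(E_j+1)^T$. Define greedy steps and $h_s$ using all the lists. Let $g_s^i$ be given by \eqref{eq:g} with $L_i=\lceil E_i\rceil-1$ in place of $L$, so that $g_s^1\ge\dots\ge g_s^J$.

In slot $s$, for $i=1,\dots,J$ in turn, take greedy steps while some density exceeds $e^{g_s^i}$, and then serve the urgent requests of class $i$. After that, take greedy steps while some density is positive. Stop whenever the capacity is exhausted.

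Lemma~\ref{lem:urgent} holds for each class, since its proof uses only \eqref{eq:cover}, \eqref{eq:g} and the bounds $e^{h_{s-t}}$ on the densities. In Lemma~\ref{lem:record}, require $u\le g_s^i$ for every class $i$ of which an urgent request is served. Each such class contributes one copy of \eqref{eq:w2} and \eqref{eq:w3}. That lemma therefore holds with $\kappa_J=2+2cJ$ in place of $\kappa$.

Fact (a) in the proof of Theorem~\ref{th:main} remains true, because an urgent request of class $i$ is served only when all densities are at most $e^{g_s^i}$. If class $i$ has an outage in slot $n$, then the capacity ran out by the end of the $i$th round. Every greedy step in that slot had density above $e^{g_n^i}$, and every urgent request served belonged to a class $j\le i$. So fact (b) holds with $g_n^i$.

The same union bound now applies with $L_i$, $\kappa_J$ and the new $K$. Since $2+\kappa_J+\log2\le4J+4$, it gives the stated upper bound.
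\end{pf}

Consider the network of \cite{ETE}. It has a primary user of rate $C^{\gamma^p}$, predicted $T$ slots ahead, and an unpredicted secondary user of rate $C^{\gamma^s}$, where $\gamma^s<\gamma^p<1$. Theorem~\ref{th:multi} gives the optimal pair
$$d^p=(1+T)(1-\gamma^p),\qquad d^s=1-\gamma^s .$$
For comparison, the policy analyzed in \cite[Theorem~6]{TEE} for $T=1$ guarantees $d^s\ge\max\{1-\gamma^p,(1-\gamma^s)/2\}$. That policy always serves urgent primary requests first. Ours need not, and it protects the primary user only in the sense of the bound in Theorem~\ref{th:multi}.

\section{Conclusions}
\label{sec:conc}

For Poisson candidates with independent forecasts, the gain $(1+T)(1-\gamma)$ is one value of the general formula \eqref{eq:E}. This formula gives the exact optimal diversity gain under polynomial scaling, and Densest List First attains it. It also shows that request probabilities alone can lose all but about $\sqrt{2/T}$ of the gain, and that a fixed number of classes can share the capacity with no loss of diversity.

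Several questions remain open. When $\lambda$ is a fixed fraction of $C$, Theorem~\ref{th:main} determines the decay rate only to within $\Delta_T$, which is informative only at light load. The exact rate for a general predictor is not obtained here. Our policy also needs the law of the forecasts, and the model does not cover uncertain deadlines or forecast errors that are correlated across users.

\end{document}
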